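# DECOMPOSITION OF DISCOUNTED BANDIT PROBLEMS WITH RESPONSE DELAYS AND MULTIPLE PULLS

Claude

*Autonomous unpublished manuscript*

We study discounted multiarmed bandit problems with independent arms, nonnegative rewards, at most $N$ pulls per period, and delayed responses. The delays may be arbitrarily long, depend on the outcomes, and cross over. Imposing each period's capacity only in expectation separates the arms and gives an upper bound on the optimal reward. For $N\ge2$, we construct a policy that earns a fraction at least $\max\{\kappa,\,1-6\sqrt{(\ln N)/N}\}$ of this bound, where $\kappa>0$ is an absolute constant. The guarantee is uniform in the delays, the discount factor, the state spaces, and the number of arms. For $N=1$, we show that no positive fraction of the bound can be guaranteed. We also show that every stationary index policy, with ties broken by label or at random, earns an arbitrarily small fraction of the optimum on some instances, however large $N$ is. The marginal productivity index (MPI) policy does so even for indexable Bayesian arms.

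## 1. INTRODUCTION

### 1.1. Motivation

A physician treats new patients before the earlier ones have responded, and a retailer commits to new products before the earlier ones have reached the stores. Both face a multiarmed bandit problem with response delays. The dynamic program must record the state and the outstanding pulls of every arm, so a practical method has to treat the arms separately and then coordinate them.

Caro and Yoo [3] proposed to coordinate them with the marginal productivity index (MPI). In their simulations, the MPI policy approached a Lagrangian upper bound as the number of arms $S$ and the number of pulls per period $N$ grew in proportion. They took this as evidence for Whittle's conjecture of asymptotic optimality under response delays. Their study raises two questions: how much is lost by treating the arms separately, and is an index the right way to coordinate them?

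We answer both questions in the worst case, for independent arms with nonnegative discounted rewards. Our benchmark $U$ is the value of the relaxation in which the *expected* number of pulls in each period is at most $N$.

- **Two or more pulls** (Theorem 1). For $N\ge2$ and arbitrary delays, a policy assembled from single-arm plans earns at least $\max\{\kappa,1-6\sqrt{(\ln N)/N}\}\,U$. The rate in $N$ is best possible up to the logarithm. No indexability, Markov, or martingale assumption is needed.
- **One pull** (Theorem 2). For $N=1$, the optimum can be an arbitrarily small fraction of $U$, even with finite-state arms and a constant delay. Thus the relaxation has a bounded gap exactly when $N\ge2$.
- **Index policies** (Theorem 3 and Proposition 5). No stationary index policy with label or random tie-breaking guarantees a positive fraction of the optimum, even as $N\to\infty$ with $S/N$ fixed. The conjecture about the MPI policy is false for general arms, including indexable ones.

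Section 1.2 reviews related work, and Section 2 states the model. Section 3 contains the results on the relaxation. Section 4 treats computation and index policies, and Section 5 concludes.

### 1.2. Literature Review

Whittle [16] extended the index of Gittins [7] to restless bandits and conjectured that the resulting policy is asymptotically optimal. Weber and Weiss [15] proved this for average rewards under a stability condition and gave a counterexample without it. Ghosh, Nagaraj, Jain, and Tambe [6] gave indexable discounted examples with an unbounded loss. Their arms are destroyed when left idle, whereas ours are restless only because of the delay. Indexes for delayed responses were studied by Eick [5], Wang and Bickis [14], Caro and Gallien [2], and Caro and Yoo [3]. We do not rely on their indexability results.

The relaxation with one constraint per period is standard. Brown and Smith [1], Zhang and Frazier [17], and Ghosh et al. [6] used it to obtain asymptotically optimal policies for restless bandits, with additive gaps of order $\sqrt S$. Their constants depend on the horizon or discount factor and on the arm model. A constant delay $\ell$ multiplies the number of states of an arm by $2^\ell$, and these results give no relative guarantee that is uniform over instances.

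The closest work is that of Guha, Munagala, and Pál [9]; see also [8]. For Bayesian arms and a finite horizon $T$, they obtained a constant-factor approximation when the delays are at most a small multiple of $T/\log T$. Their analysis depends on the martingale property of the rewards. We borrow their idea of making pulls early and storing the outcomes until they are needed. For a finite horizon without delays, Gupta, Krishnaswamy, Molinaro, and Ravi [10] and Ma [13] obtained constant factors for nonmartingale arms and one pull per period, using time-indexed relaxations.

We also use random starting times, as in Leighton, Maggs, and Rao [12], and random thinning followed by conflict resolution, as in Hajiaghayi, Kleinberg, and Sandholm [11] and Chekuri, Vondrák, and Zenklusen [4]. The difficulty here is that an arm may have to survive arbitrarily many conflicts before it pays anything.

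## 2. PROBLEM DESCRIPTION

### 2.1. Model Basics

Periods are indexed by $t=0,1,\ldots$, and rewards are discounted by $\delta\in(0,1)$. We write $H=1/(1-\delta)$. In each period, at most $N$ of the $S$ arms are pulled, each at most once. No pulls are outstanding at time 0.

An *arm* is a random sequence $(R_n,D_n,Y_n)_{n\ge1}$ with a known law. Here $R_n\ge0$, $\sup_nE R_n<\infty$, and $D_n\in\{0,1,\ldots,\infty\}$. If the $n$th pull is made in period $t_n$, it earns $\delta^{t_n}R_n$. Its response $(n,D_n,Y_n)$ can be used from period $t_n+D_n+1$ onward. We set $t_n=\infty$ if the pull is never made.

Different arms are independent, but the dependence within an arm is arbitrary. A policy chooses its pulls from the responses received so far and may randomize. Let OPT be the supremum of the expected total reward.

The constant-delay model of [3], with nonnegative rewards, is the case
$$D_n=\ell,\qquad Y_n=X_n,\qquad R_n=\delta^\ell R(X_{n-1})$$
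for a Markov chain $(X_n)$. We call these *Markov arms with delay $\ell$*. Our model also includes Bayesian arms whose responses cross over, and survival trials in which the delay is itself the outcome.

### 2.2. The Relaxation

A *plan* is a policy for a single arm. It may use the responses of that arm and an independent random seed. Its value is $E\sum_n\delta^{t_n}R_n$. A family of plans, one for each arm and with independent seeds, is *feasible* if
$$\sum_{s=1}^S P(\text{plan } s \text{ pulls in period } t)\le N\qquad\text{for every }t. \tag{1}$$
Let $U$ be the supremum of the total value over feasible families. The Lagrangian bound of [3] prices a single discounted sum of the constraints (1), so it is no smaller than $U$.

**PROPOSITION 1:** *Every instance satisfies $\mathrm{OPT}\le U$. For each $N$ and each constant delay $\ell$, the infimum of $\mathrm{OPT}/U$ over instances is at most $1-1/(4\sqrt N)$.*

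**PROOF:** The pulls that a policy gives to arm $s$ form a plan, whose seed consists of the other arms' sequences and the policy's randomization. These plans satisfy (1). Replacing their seeds by independent copies changes neither (1) nor their values.

For the second claim, take $2N$ arms with $R_n=Y_n=\xi$, where each arm has its own fair coin $\xi\in\{0,1\}$. Pull half of the arms in period 0 and the others in period 1. From period $\ell+2$ onward, pull every arm with $\xi=1$. This family is feasible, so $U\ge\delta^{\ell+2}NH$. With $Z\sim\mathrm{Bin}(2N,1/2)$,
$$\mathrm{OPT}\le H\,E\min\{Z,N\}=NH\left(1-\binom{2N}{N}2^{-2N-1}\right)\le NH\left(1-\frac1{4\sqrt N}\right).$$
Let $\delta\to1$. ■

## 3. STRUCTURAL RESULTS

We convert a feasible family into a policy in two steps. First, we group each arm's pulls into batches, whose sizes grow geometrically and then become constant. Second, we resolve the conflicts between batches. The early batches are allowed to queue. For the later ones, we show that the number of times an arm must reacquire a slot is bounded on average, when weighted by reward.

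### 3.1. Batched Plans

Fix $0<\eta\le1/200$ and let $\gamma=1+\eta$. Let $b$ be the largest power of two not exceeding $\max\{1,\eta^8H\}$. Then
$$1\le H/b<2\eta^{-8}. \tag{2}$$
Batch $j$ consists of pulls $c_{j-1}+1,\ldots,c_j$, where $c_0=0$. It has size $z_j=c_j-c_{j-1}$ and a *window length* $w_j$. The first $J$ batches are *early*. The others are *full* and have $z_j=w_j=b$.

If $b=1$, set $J=0$ and $W=1$. If $b\ge2$, let $c_j=\lfloor\gamma c_{j-1}\rfloor+1$ up to the first index $J$ with $c_J\ge3b/\eta$. For $j\le J$, let $w_j$ be the least power of two satisfying
$$w_j\ge\eta^{-4}\max\{\sqrt{c_jc_J},\ c_J/J\},$$
and set $W=w_J$. In this case $c_J\le4b/\eta$ and $c_j\le\gamma^{j-J}c_J$. It follows that
$$\sum_{j\le J}\sqrt{c_j/c_J}\le\frac3\eta,\qquad L:=2\sum_{j\le J}w_j\le50\,b\,\eta^{-6}\le50\,\eta^2H. \tag{3}$$
Moreover, $w_1\le\cdots\le w_J$ and $2b\le W\le L/2$.

**DEFINITION:** *A* batched plan *assigns disjoint* windows, *in increasing order, to batches $1,2,\ldots$, possibly stopping after finitely many. The window of batch $j$ has the form $[kw_j,(k+1)w_j)$. Every pull of an early batch is* due *in the last period of its window. The pulls of a full batch are due in the successive periods of its window. If $u_n$ is the due time of pull $n$, then the decision to open a window in period $t$ may use only a random seed and the responses with $u_n+D_n+1\le t$. The value of the batched plan is $E\sum_n\delta^{u_n}R_n$.*

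Batch $j$ places a *load* $z_j/w_j$ on each period of its window. A family of batched plans with independent seeds is *admissible* if there are numbers $y_t\in[0,N]$, constant on each block $[kW,(k+1)W)$, such that in every period $t$:

- the expected total load of early batches is at most $y_t$;
- the expected total load of full batches is at most $N-y_t$.

**PROPOSITION 2:** *There is an admissible family with total value at least $(1-105\eta)U$.*

**PROOF:** Start from a feasible family of value at least $(1-\eta)U$. If $b=1$, it is already admissible with $y_t=0$. Assume $b\ge2$, and consider one plan with pull times $t_n$.

*Triggers.* Define
$$h(x)=\begin{cases}x/\gamma,&0\le x\le c_J,\\ x-\eta c_J/\gamma,&x>c_J.\end{cases}$$
Draw $\theta$ uniformly from $(0,1]$, independently of the plan, and let $k_j=\lceil h(c_{j-1}+\theta z_j)\rceil$. The original plan's $k_j$th pull will trigger batch $j$. The sequence $k_j$ is nondecreasing. Since $c_j\le\gamma c_{j-1}+1$ for $j\le J$, and $\eta c_J/\gamma\ge2b$, we have
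$$k_j\le c_{j-1}+1\quad(j\le J),\qquad k_j\le c_{j-1}-b,\quad k_{j+1}=k_j+b\quad(j>J). \tag{4}$$
The intervals $(c_{j-1},c_j]$ partition $(0,\infty)$, and $h$ has slope at least $1/\gamma$. Hence, for every $n$,
$$\sum_jz_jP(k_j=n)=\operatorname{Leb}\{x>0:\lceil h(x)\rceil=n\}\le\gamma. \tag{5}$$

*Windows.* Let $B=\lceil\eta H\rceil$, and draw an independent $\tau$ uniformly from $\{0,\ldots,B-1\}$. Put
$$L_j=2\sum_{i\le\min\{j-1,J\}}w_i,\qquad r_j=\tau+t_{k_j}+L_j.$$
If $r_j<\infty$, open window $j$ at the first multiple of $w_j$ that is at least $r_j$.

For $j\le J$, this window lies in $[r_j,r_j+2w_j)$, and $r_{j+1}\ge r_j+2w_j$. For $j>J$, (4) gives $r_{j+1}\ge r_j+b$. Thus the windows are disjoint and ordered. Every pull $n$ of batch $j$ satisfies
$$u_n\le\tau+t_n+L_{j+1}. \tag{6}$$
For an early batch, this follows from $k_j\le n$. For a full batch, it follows from
$$u_n\le r_j+b+(n-c_{j-1})\le r_j+(n-k_j)\le\tau+t_n+L.$$

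*Information.* To decide whether window $j$ opens in period $a$, we simulate the original plan up to time $a-\tau-L_j$, stopping sooner if it makes pull $k_j$. Only responses to pulls $n<k_j$ are needed, and by (4) these pulls belong to batches before $j$. If $t_n+D_n+1\le a-\tau-L_j$, then (6) gives $u_n+D_n+1\le a$. So every response received in the simulation is available, together with its delay, and an unavailable response has not yet arrived in the simulation. By induction on $j$, we have defined a batched plan.

*Loads.* Fix a block $Q=[a,a+W)$ and a period $t\in Q$. Window $j$ can contain $t$ only if $t_{k_j}$ lies in
$$T_Q=[a-B-L-2b,\ a+W),$$
an interval of length at most $B+2L$. Given $\theta$ and the original trajectory, the window contains $t$ for at most $w_j$ values of $\tau$. The expected load of batch $j$ at $t$ is therefore at most
$$(z_j/B)\,P(t_{k_j}\in T_Q).$$
This bound depends on $t$ only through $Q$. Let $y_Q$ be its sum over all arms and early batches, and let $f_Q$ be its sum over all arms and full batches. By (5), (1), and (3),
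$$y_Q+f_Q\le\gamma N(B+2L)/B\le\gamma(1+100\eta)N.$$

Retain each plan independently with probability $1/[\gamma(1+100\eta)]$, and otherwise never pull its arm. The resulting family is admissible. By (6), it keeps at least the fraction
$$\frac{\delta^{B-1+L}}{\gamma(1+100\eta)}\ge\frac{1-\eta-50\eta^2}{(1+\eta)(1+100\eta)}\ge1-103\eta$$
of the original value. ■

A *run* of a batched plan is a maximal sequence of adjacent full windows. Let $i_n$ be the number of runs that have begun by time $u_n$. The next lemma makes our bound independent of the horizon.

**LEMMA 1:** *Every admissible family satisfies*
$$\sum_sE\sum_n i_n\,\delta^{u_n}R_n\le4\eta^{-8}U,$$
*where the inner sum is over the pulls of arm $s$ with $u_n<\infty$.*

**PROOF:** Turn each batched plan into an ordinary plan as follows. Make the pulls of each early batch in a uniformly random set of $z_j$ periods of its window. Pull throughout every full window. In addition, pull in the $b$ periods that follow each run, which would otherwise be idle.

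The new plan makes its $n$th pull by time $u_n$. It therefore has every response needed to simulate the batched plan, and it keeps the same windows. Its additional pulls only put it ahead. If $i_n\ge1$, it has made $n+(i_n-1)b$ pulls by time $u_n$, so its $n$th pull occurs by time $u_n-(i_n-1)b$. The corresponding reward is multiplied by at least
$$\delta^{-(i_n-1)b}\ge1+(i_n-1)b/H\ge i_nb/H.$$

An additional pull at time $t$ requires a full window at time $t-b$. The new plans thus make at most $2N$ expected pulls in each period. Retaining each with probability $1/2$ gives a feasible family, so their total value is at most $2U$. The sum in the lemma is therefore at most $2UH/b$, and (2) completes the proof. ■

This argument uses one direction of the coupling in [3, Prop. 2]: a system that pulls earlier can imitate one that pulls later. The opposite imitation, which also appears in that proof, may call for a response before it has arrived. We do not use it.

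### 3.2. Two or More Pulls per Period

Fix an admissible family and a number $q\in(0,1/\gamma]$. Let $m_t=\lceil\gamma qy_t\rceil$, which is at most $N$. The *batch policy* operates as follows.

1. Admit each arm independently with probability $q$. Each admitted arm follows its batched plan until it is dropped.
2. In period $t$, give up to $m_t$ slots to unfinished early batches whose windows contain $t$, with smaller batch numbers first. Drop an arm if its batch is unfinished when its window closes.
3. Give the other $N-m_t$ slots to arms in full windows, with priority to those whose current runs began earliest. Drop any such arm that receives no slot.

Ties are broken by label. Until it is dropped, an arm makes every pull by its due time, so its batched plan has the responses it needs.

**PROPOSITION 3:** *Suppose one of the following holds, and define $\rho$ accordingly:*

*(i) $N\ge2$ and $\gamma qN\le1$, with $\rho=qN$;*

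*(ii) $x:=(1-q-\eta)N-1>0$, with $\rho=(N+1)e^{-x^2/(2N)}$.*

*If the admissible family has value $V$, then the batch policy earns at least*
$$q\left[(1-12\eta)V-4\rho\,\eta^{-8}U\right].$$

**PROOF:** Consider the windows that each batched plan would open if its arm were never dropped. These are independent across arms and include all windows actually opened. Condition on the sequence, seed, and admission of one arm $s$.

*Early batches.* Suppose batch $j\le J$ of arm $s$ has window $I$. The numbers $y_t=y$ and $m_t=m$ are constant on $I$. Almost surely $y>0$, so $m\ge1$.

Let $X$ be the total size of the batches numbered at most $j$ that belong to other admitted arms and have windows inside $I$. It is a sum of independent variables in $[0,c_j]$. Hence
$$EX\le qyw_j\le mw_j/\gamma,\qquad \operatorname{Var}X\le c_jmw_j.$$

If arm $s$ is dropped in this window, it was refused a slot in more than $w_j-z_j$ periods. In each of them, $m$ other batches numbered at most $j$ were served. Their windows meet $I$, and they lie inside $I$ because all windows are dyadic. Thus $X>m(w_j-z_j)$. Since $z_j\le\eta^4w_j$, this implies $X-EX>\eta mw_j/2$. By Chebyshev's inequality, the probability is at most
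$$\frac{4c_j}{\eta^2w_j}\le4\eta^2\sqrt{c_j/c_J}.$$
By (3), the probability of being dropped in any early window is at most $12\eta$.

*Runs.* Suppose a run of arm $s$ begins at time $r$. For $t\ge r$, let $X_t$ count the other admitted arms whose full windows cover all of $[r,t]$. Then $X_t$ is nonincreasing in $t$. It is a sum of independent indicators, with $EX_t\le q(N-y_t)$. Arm $s$ can be dropped at time $t$ of this run only if $X_t\ge N-m_t$.

In case (i), $m_t\le1$, so this requires $X_r\ge1$. That event has probability at most $qN$.

In case (ii),
$$N-m_t-EX_t\ge(1-q)N-\eta qy_t-1\ge x.$$
Since $\operatorname{Var}X_t+x/3\le N$, Bernstein's inequality gives
$$P(X_t\ge N-m_t)\le e^{-x^2/(2N)}.$$
The deterministic sequence $N-m_t$ takes at most $N+1$ values. Because $X_t$ is nonincreasing, it suffices to check the first time $t\ge r$ at which each value occurs.

In both cases, the probability of being dropped during the run is at most $\rho$, whatever its length.

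*Rewards.* Conditionally, pull $n$ is made by its due time with probability at least $1-12\eta-\rho i_n$. Multiply by $q\delta^{u_n}R_n$, sum over pulls and arms, take expectations, and apply Lemma 1. ■

We now state the main result.

**THEOREM 1:** *There is an absolute constant $\kappa>0$ with the following property. For every instance with independent arms, nonnegative rewards, arbitrary delays, discount factor $\delta\in(0,1)$, and $N\ge2$, some batch policy earns at least*
$$\max\left\{\kappa,\ 1-6\sqrt{\frac{\ln N}{N}}\right\}U.$$
*In particular, it earns at least this fraction of* OPT.

**PROOF:** Propositions 2 and 3 give a policy that earns at least
$$q\,(1-120\eta-4\rho\eta^{-8})\,U. \tag{7}$$

Suppose first that $6\sqrt{(\ln N)/N}<1$, which implies $N\ge150$. Choose
$$\eta=\frac1{200\sqrt N},\qquad x=\sqrt{N(92+11\ln N)},\qquad q=1-\eta-\frac{x+1}N.$$
Case (ii) gives $\rho\le2e^{-46}N^{-9/2}$, and hence $4\rho\eta^{-8}\le0.22/\sqrt N$. Using $\ln N\ge5$, we obtain
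$$(1-q)+120\eta+4\rho\eta^{-8}\le\frac{\sqrt{92+11\ln N}+1}{\sqrt N}\le6\sqrt{\frac{\ln N}N}.$$
This shows that $q>0$ and proves the second bound. That bound exceeds $1/2$ for $N\ge1000$.

For $2\le N<1000$, choose $\eta=1/200$ and $q=\eta^8/(20N)$. Case (i) applies, and (7) equals $qU/5$. Thus $\kappa=200^{-8}\,10^{-5}$ suffices. ■

### 3.3. One Pull per Period

The batch policy reserves separate slots for early and full batches, which requires $N\ge2$. This restriction cannot be removed. With one slot, completing a long run can ruin all the arms that need repeated testing during that run.

**THEOREM 2:** *Let $N=1$. For every $\varepsilon>0$, there is an instance with finite-state Markov arms, nonnegative rewards, and a common constant delay such that $0<\mathrm{OPT}\le\varepsilon U$.*

**PROOF:** See Appendix A. ■

## 4. COMPUTATION AND INDEX POLICIES

### 4.1. Policy Computation

Batching also reduces the $2^\ell$ patterns of outstanding pulls that a single-arm computation would otherwise have to track.

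**PROPOSITION 4:** *Fix $C>0$ and $\varepsilon\in(0,1)$. Consider finite-state Markov arms with nonnegative rewards, rational data, and delay $\ell\le CH$. In time polynomial in $H$ and the input length, one can compute a policy that earns an absolute constant fraction of $U$ if $N\ge2$. If $N\ge N_0(\varepsilon)$, one can likewise compute a policy that earns $(1-\varepsilon)U$.*

**PROOF:** Fix $\eta$ and assume $U>0$. Forbidding new windows after time $T$ loses at most $SH\delta^TR_{\max}$, where $R_{\max}$ is the largest reward. Some arm reaches a positive reward along a simple path of its chain, and pulling that arm continuously gives a lower bound on $U$. It follows that a polynomially bounded $T$ makes the loss at most $\eta U$.

The truncated batched plans are the policies of a finite Markov decision process, in which each reward is credited, with its proper discount, when its response becomes usable. The state records:

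- the time and the number of windows opened;
- the last reported state of the chain;
- the right endpoints of the windows that are open or have outstanding responses.

These endpoints lie in an interval of length $O(\ell+H)$. Early endpoints are multiples of $w_1\ge b/J$, and full endpoints are multiples of $b$. There are therefore at most $2^{O((J+1)(\ell+H)/b)}$ possible sets of endpoints. Since $J=O(\eta^{-1}\ln(H/\eta))$, (2) shows that this number is polynomial in $H$ for fixed $\eta$ and $C$.

Value and admissibility are linear in the occupation measures of these processes and in the variables $y_t$. A linear program of polynomial size thus finds an admissible family of value at least $(1-106\eta)U$. For this family, (7) still holds.

Take a rational $\eta\in[\varepsilon/800,\varepsilon/400]$ and $q=1-3\eta$. In case (ii), $\rho\to0$ as $N\to\infty$, which proves the second claim. For the first, use this choice with $\varepsilon=1/2$ when $N\ge N_0(1/2)$. Otherwise use $\eta=1/200$ and $q=\eta^8/(20N)$. ■

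### 4.2. Performance of Index Policies

A *stationary index rule* assigns to a Markov arm a number determined by $\delta$, $\ell$, the arm's own data, and its augmented state. The augmented state consists of the last reported state and the ages of the outstanding pulls. The associated policy pulls the $N$ arms with the largest indexes, breaking ties by smallest label or uniformly at random. The closed-form rules compared in [3] are of this kind, as is the MPI whenever it exists.

**THEOREM 3:** *For every $\varepsilon>0$, there are a discount factor, a constant delay, and finitely many types of finite-state Markov arms with nonnegative rewards for which the following holds. Given any stationary index rule, there are positive integers $\sigma_g$ such that, for every $N\ge1$, the index policy earns at most $\varepsilon\,\mathrm{OPT}$ on a suitably labeled instance with $\sigma_gN$ arms of each type $g$.*

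**PROOF:** See Appendix B. ■

We do not claim that the arms in Theorem 3 are indexable. The following example treats the MPI directly. Recall that the MPI of a state is the charge per pull at which pulling ceases to be optimal in the single-arm problem.

**PROPOSITION 5:** *There are discount factors $\delta$ arbitrarily close to one, each with a constant delay, two types of indexable Bayesian arms, and a fixed ratio $S/N$, such that the MPI policy earns at most $40\sqrt{1-\delta}\;\mathrm{OPT}$ for every $N$.*

**PROOF:** For large $\ell$, choose $\delta$ with $\delta^{2(\ell+1)}=1-\delta$. Put $\beta=\delta^{\ell+1}=H^{-1/2}$, which tends to zero as $\ell\to\infty$. An arm of type $(p,a)$ has a hidden quality equal to $a$ with probability $p$, and to 0 otherwise. Each pull earns this quality, and each response reveals it.

Impose a charge $\lambda$ per pull. After the first pull, further pulls give no additional information, so the index is the current expected quality. For an untouched arm, waiting leaves the state unchanged. Pulling is therefore optimal exactly when
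$$pa-\lambda+\sum_{t=1}^{\ell}\delta^t(pa-\lambda)^++\beta H\left[p(a-\lambda)^++(1-p)(-\lambda)^+\right]\ge0.$$
The left side is continuous and strictly decreasing in $\lambda$. Hence the arm is indexable, and its initial index is $pa(1+\beta H)/(1+p\beta H)$.

Type A is $(\beta,1)$, with initial index $(1+\beta)/2$. Type B is $(\beta^2,1/(2\beta))$, with initial index $1/2$. Choose $T$ with $\delta^T\le2\beta^2$, and take $NT$ arms of type A and $N\lceil H\rceil$ arms of type B.

The MPI policy starts no type B arm before time $T$, so type B earns at most $\beta NH$. Type A earns at most $\beta NH$ before the first response arrives and at most $\beta NH$ afterward. The total is at most $3\beta NH$.

Alternatively, each slot can test its own $\lceil H\rceil$ type B arms, wait for the responses, and then use a good arm forever if it has found one. Since $\delta^H\ge1/4$,
$$\mathrm{OPT}\ge N(1-e^{-1})\,\delta^H\beta\,\frac H{2\beta}\ge\frac{NH}{13}.$$
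The ratio is at most $39\beta$. ■

## 5. CONCLUSION

For independent arms with nonnegative discounted rewards, response delays do not prevent an accurate decomposition when many pulls are available. The relative loss tends to zero with $N$, uniformly over all other features of the problem. A constant fraction of the relaxed value can be guaranteed exactly when $N\ge2$. Stationary index rules with label or random tie-breaking have no comparable guarantee, because they do not account for the capacity that similar arms will need when their responses arrive.

Several questions remain open. Our constant $\kappa$ is far too small for practical use, and a factor $\sqrt{\ln N}$ separates Theorem 1 from Proposition 1. The polynomial running time is established only for fixed accuracy and $\ell=O(H)$. Finally, our counterexamples do not decide whether the MPI policy is asymptotically optimal for the particular Beta-Bernoulli instances simulated in [3].

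## APPENDIX A. The Gap with One Pull per Period

Both appendices use the following arms. Let $H,M\ge2$ be integers, and set $\delta=1-1/H$ and $\ell=H-1$. A response is then usable $H$ periods after its pull, and $1/4\le\delta^H\le1/e$.

A *screening arm* has $g$ test stages followed by a finite payoff stage. Test stage $j$ consists of $M^{j-1}$ pulls. Its last pull is *test $j$*, whose response reports pass or fail. The tests are independent. The first $g-1$ are passed with probability $1/M$, and the last with probability $p\le1/M$.

The arm is a *winner* if it passes every test, which has probability $\pi=pM^{-(g-1)}$. Only payoff pulls of winners can earn a reward. This is a finite-state Markov arm, whose state records the number of pulls and whether a test has failed.

Call a pull *blind* if the test ending the preceding stage has not yet been reported. Give each pull of test stage $j$ the *weight* $M^{-(j-1)}$ if its arm is a winner, and weight 0 otherwise. A complete test stage of a winner has weight one. Given a time $T$, call a winner *hasty* if two of its consecutive tests occur before $T$ and fewer than $H$ periods apart.

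**LEMMA A.1:** *Under any policy, the following hold for a collection of identical screening arms.*

*(a) Given the history when a test-stage pull is chosen, its expected weight is at most $\pi$.*

*(b) The expected number of hasty winners is at most $NT\pi/M$.*

*(c) The expected number of blind payoff pulls made on winners before $T$ is at most $NT/M$.*

**PROOF:** When a pull of stage $j$ is chosen, tests $j,\ldots,g$ are unreported and independent of the history. The arm is thus a winner with conditional probability at most $\pi M^{j-1}$, which proves (a).

If the pull is blind, test $j-1$ is also unreported, so its expected weight is at most $\pi/M$. A hasty winner has an entirely blind test stage before $T$, and at most $NT$ pulls are made before $T$. This proves (b).

A blind payoff pull is made on a winner with conditional probability at most $p$, which proves (c). ■

**PROOF OF THEOREM 2:** Fix $K\ge2$ and set
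$$A=2K^4,\qquad M=K(K+1)(K+2)A\,4^{(K+1)A},\qquad H=2KM^{KA}.$$
For $i=1,\ldots,K$, class $i$ consists of $H/(2K)$ screening arms with $g=iA$ and $\pi=K/H$. This determines $p=\pi M^{iA-1}\le1/M$. Each class has $1/2$ winner in expectation. The payoff stage has $AH$ pulls, of which only the last pays, with reward $\delta^{-(i+1)AH}$.

*Lower bound on $U$.* Start each arm at a uniformly random time in $\{0,\ldots,H-1\}$. Perform each stage without interruption. Begin the next stage exactly $H$ periods after a passed test, and stop after a failed test.

Each test stage uses one pull in expectation, and any $H$ consecutive periods meet at most one stage. Because of the random start, an arm makes a test-stage pull in a given period with probability at most $1/H$. The test stages therefore contribute at most $1/2$ to (1).

The payoff pulls of class $i$ lie in $[iAH,(i+1)AH+2H)$. Each period belongs to at most two of these intervals, so the payoff stages contribute at most one. Retaining each plan with probability $2/3$ gives
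$$U\ge\tfrac23\cdot\tfrac K2\cdot\delta^{2H}\ge K/48.$$

*Upper bound on* OPT. Fix a policy and let $T=(K+2)AH$. Call a class $i$ winner *late* if it has not paid before time $((i+1)A+K)H$. Late winners contribute at most $Ke^{-K}/2\le1$.

Call a winner *irregular* if it is not late and is either hasty or has at least $H$ blind payoff pulls. By Lemma A.1, the expected number of irregular winners is at most
$$K\left(\frac{T\pi}M+\frac T{MH}\right)=\frac{K(K+1)(K+2)A}M.$$
Each earns at most $4^{(K+1)A}$, so together they contribute at most one.

Call the remaining winners *punctual*. Let $e_j$ be the time of test $j$ of a punctual class $i$ winner, and let $F$ be its payment time. Its tests are at least $H$ periods apart, and $F\ge e_{iA}+AH$. Since it is not late,
$$(j-1)H\le e_j<(j+K)H. \tag{A.1}$$
In particular, $F\ge((i+1)A-1)H$, so its discounted reward is at most 4.

Let $I_i=[iAH,(i+1)AH)$. This winner makes fewer than $H$ payoff pulls before $I_i$ and at most $KH$ after it. It therefore leaves at most $(K+1)H$ periods of $I_i$ to other arms. Since $A>2(K+1)$, each class has at most one punctual winner. Let $E_i$ be the event that class $i$ has one.

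For $i<k$, let $Z$ be the total weight of the first $(K+1)H$ test-stage pulls given to class $k$ during $I_i$, or of all of them if there are fewer. Lemma A.1(a) gives $EZ\le K(K+1)$.

On $E_i$, these are all the test-stage pulls of class $k$ in $I_i$. On $E_k$, (A.1) shows that stages $iA+2,\ldots,(i+1)A-K$ of the punctual class $k$ winner lie entirely in $I_i$. Hence $Z\ge A-K-1\ge K^4$ on $E_i\cap E_k$, and
$$P(E_i\cap E_k)\le K(K+1)/K^4.$$
It follows that
$$\sum_iP(E_i)\le1+\sum_{i<k}P(E_i\cap E_k)\le3/2.$$
Punctual winners contribute at most 6. Thus $\mathrm{OPT}\le8$ and $\mathrm{OPT}/U\le384/K$. Take $K$ large. ■

## APPENDIX B. The Gap of Stationary Index Policies

**PROOF OF THEOREM 3:** Fix $K\ge2$, let $M=2K^34^K$, and let $H$ be a large multiple of $K^2$. For $g=1,\ldots,K$, type $g$ is a screening arm with $g$ tests and $p=1/M$, so that $\pi=M^{-g}$. Its payoff stage has $K^2M^g$ pulls, each paying $\delta^{-gH}\le4^K$. Begin with $NH/K^2$ arms of each type.

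*A mixture of types earns at least $KNH/8$.* Give each slot $H/K^2$ arms of every type and let it proceed in rounds $j=1,\ldots,K+1$. In round $j$, it first completes test stage $j$ of each arm that has such a stage and has passed its earlier tests. It then spends exactly $H$ periods on payoff pulls of type $j-1$ winners, idling when none is available. All tests of one round are reported before the next round begins.

Let $H\to\infty$ with $K$ and $M$ fixed. By the law of large numbers, the slot's total testing time divided by $H$ converges to $(K+1)/(2K)\le1$. The number of payoff pulls available on its type $g$ winners, divided by $H$, converges to one.

With probability tending to one, the slot therefore makes $(1-o(1))H$ rewarded pulls of type $g$ before time $(g+2+o(1))H$. These earn at least $(e^{-2}-o(1))H$. Since $e^{-2}>1/8$, we can fix $H$, independently of $N$, so that
$$\mathrm{OPT}\ge KNH/8.$$
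Adding arms preserves this bound.

*Any one type earns at most $2NH$.* This holds for every policy and any number of arms. Pulls of type $g$ from time $gH$ onward earn at most $NH$ in total. A rewarded pull before $gH$ is blind or belongs to a hasty winner. By Lemma A.1 with $T=KH$, the expected number of such pulls is at most
$$\frac{NKH}M+\frac{NKH\,M^{-g}}M\,K^2M^g\le\frac{2NK^3H}M.$$
Each earns at most $4^K$, so they contribute at most $NH$.

*The index policy earns at most $3NH$.* An untouched arm has a constant augmented state and hence a constant index. Let $g^*$ be a type with the largest initial index. Choose $T'$ with $4^K\delta^{T'}\le1/2$, so that all pulls from time $T'$ onward earn at most $NH/2$.

Add $\sigma N$ arms of type $g^*$, with the smallest labels, where $\sigma>T'$. At least $(\sigma-T')N$ of them remain untouched at every time before $T'$. If ties are broken by label, no other type is started before $T'$.

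If ties are broken uniformly, a given untouched arm of another type is chosen in each such period with probability at most $1/(\sigma-T')$. The expected number of these arms started before $T'$ is then at most $NHT'/(\sigma-T')$. Each earns at most $4^KH$. For a sufficiently large $\sigma$, independent of $N$, they contribute at most $NH/2$.

Type $g^*$ contributes at most $2NH$, so the total is at most $3NH\le(24/K)\,\mathrm{OPT}$. Taking $K\ge24/\varepsilon$ completes the proof. ■
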